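\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\br}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\XCal}{\mathcal{X}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{A Short Convergence Proof for Stochastic Primal-Dual\\ Proximal ExtraGradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit stochastic convex minimization over a compact set with two regularizers, the second of which acts through a matrix. For this problem, Lin, Qiao, Zhang, Feng and Zhang introduced the \textsf{SPDPEG} method. They proved the rate $O(1/\sqrt{t})$ for convex losses, and the rates $O(\log(t)/t)$ and $O(1/t)$ for strongly convex losses under uniform and non-uniform averaging. We give a short, self-contained proof of all three results. The main observation is that the dual iterates stay in a fixed ball, however the primal iterates are chosen. Each primal move is then of the order of the step-size, and the elementary analysis of the stochastic subgradient method applies. The proof needs no extragradient inequality, no optimal Lagrange multiplier and no smoothness of the loss. It also removes the bounded-dual hypothesis from the $O(1/t)$ result, and shows that the constraint violation is $O(1/t)$ on every sample path in all three settings.
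\end{abstract}

\section{Introduction}
This paper concerns the compositely regularized problem
\begin{equation}\label{prob}
\min_{x\in\XCal}\ l(x)+r_1(x)+r_2(Fx),\qquad l(x)=\ex_\xi[l(x,\xi)].
\end{equation}
Here $\XCal\subset\br^d$ is nonempty, convex and compact, $D_x$ is its diameter, $l$ is a convex expected loss, $F\in\br^{p\times d}$, and $r_1:\br^d\to\br$ and $r_2:\br^p\to\br$ are convex. Fused Lasso and graph-guided logistic regression are typical instances.

The proximal mapping of $r_2$ is often cheap when that of $r_2(F\,\cdot)$ is not. One therefore works with the split problem
\begin{equation}\label{prob-1}
\min_{x\in\XCal,\ z\in\br^p}\ \Phi(z,x):=l(x)+r_1(x)+r_2(z)\qquad\textnormal{s.t.}\quad Fx=z.
\end{equation}
The \textsf{Stochastic Primal-Dual Proximal ExtraGradient (SPDPEG)} method of Lin et al.\ \cite{LQZFZ} solves \eqref{prob-1} with two sampled gradients per iteration. The main result of \cite{LQZFZ} consists of three convergence rates for the objective error and the constraint violation.

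The original proof has two stages. The first is an extragradient inequality. The two proximal steps are tested against each other, the difference of their search directions is split into four terms, and two of these terms are absorbed by negative squares, using smoothness and a restriction on the step-size. This bounds a primal-dual gap. The second stage extracts the objective error and the constraint violation from that gap by means of an optimal multiplier and a perturbation function.

\textbf{Our contribution:} We prove the same three theorems, for the same algorithm and parameters, without either stage. The argument has three steps.
\begin{enumerate}
\item One inequality describes the dual update. Testing it at a point within distance one of $F\XCal$ shows that the dual iterates are bounded by a deterministic constant.
\item The search directions therefore have bounded second moments, so the extrapolated point and the new iterate differ from the old iterate by an amount of the order of the step-size. Interchanging these three points costs no more than the usual error of a stochastic subgradient step.
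\item The constraint residuals are increments of the bounded dual sequence, so their average is $O(1/t)$. This gives the feasibility bound and the lower bound on the objective at once.
\end{enumerate}
Along the way, two hypotheses of \cite{LQZFZ} disappear: Lipschitz continuity of $\nabla l$, and boundedness of the dual iterates.

\textbf{Related work:} One group of papers concerns extragradient methods, which go back to Korpelevich \cite{Korpelevich}. The only earlier proof of the three theorems that we know is the one in \cite{LQZFZ}. Its two stages follow the deterministic analysis of Lin, Ma and Zhang \cite{LMZ}. The same extragradient inequality underlies mirror-prox \cite{Nemirovski} and its stochastic version \cite{JNT}, which also allows nonsmooth operators on compact sets; see \cite{YL} for recent results. Those theorems do not directly cover \textsf{SPDPEG}, which couples a vanishing primal step with a constant step in an unconstrained dual variable. Regarding the extrapolation as a small perturbation of an ordinary stochastic step is a familiar device in stochastic approximation; see, e.g., \cite{HMC}.

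A second group concerns multiplier methods. Other stochastic algorithms for split problems are analyzed in \cite{Ouyang,AS,ZC,DSWY}, and the bounded-dual hypothesis of \cite{LQZFZ} comes from Azadi and Sra \cite{AS}. Comparing the dual iterate with zero, and summing residuals as dual increments, both appear in Wang and Banerjee \cite{WB}. The closest antecedents of our first and third steps are due to Nedi\'c and Ozdaglar \cite{NO} and Yu and Neely \cite{YN}. For inequality constraints, they bound the multipliers using a Slater point and deduce an $O(1/t)$ average violation. We adapt their idea to the equality $Fx=z$, with the finiteness of $r_2$ in the role of Slater's condition. The remaining estimates are the standard ones for stochastic and proximal subgradient methods \cite{NJLS,DS}, with weighted averaging as in \cite{LSB}.

\section{Problem Set-Up and Methods}
Norms are Euclidean, and $\|F\|^2=\sigma_{\max}(F^\top F)$. We fix an optimal solution $(z^*,x^*)$ of \eqref{prob-1} and put $\Phi^*=\Phi(z^*,x^*)$. We use two textbook facts about a real-valued convex function on a Euclidean space: it has a subgradient at every point, and it is Lipschitz on bounded sets. The loss satisfies the following conditions.

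\begin{assumption}\label{as-oracle}
There is a constant $S$ such that, for every $x\in\XCal$,
\[
\ex_\xi[\nabla l(x,\xi)]=\nabla l(x)\qquad\text{and}\qquad \ex_\xi\|\nabla l(x,\xi)\|^2\le S^2 .
\]
\end{assumption}

\begin{assumption}\label{as-convex}
The function $l$ is continuous on $\XCal$, and for some $\mu\ge0$,
\[
l(y)\ge l(x)+\ip{\nabla l(x)}{y-x}+\frac{\mu}{2}\|y-x\|^2\qquad\text{for all }x,y\in\XCal .
\]
\end{assumption}

\begin{remark}
These conditions follow from those of \cite{LQZFZ}. There $\nabla l$ is $L$-Lipschitz and the sampled gradient is unbiased with variance at most $\sigma^2$, so $S^2=\sigma^2+\max_{\XCal}\|\nabla l\|^2$ will do. Here $\nabla l(x)$ may also stand for a subgradient.
\end{remark}

Algorithm~\ref{alg} recalls the method. Its ingredients are a penalty parameter $\gamma>0$, step-sizes $c^k>0$, averaging weights $\alpha^k$, and the following updates.

\begin{algorithm}[t]
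\caption{\textsf{SPDPEG} \cite{LQZFZ}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x^0\in\XCal$ and $\lambda^0\in\br^p$.
\FOR{$k=0,1,\dots,t$}
\STATE draw $\xi_1^{k+1}$ and $\xi_2^{k+1}$, independently of each other and of the past;
\STATE compute $z^{k+1},\bar x^{k+1},\bar\lambda^{k+1},x^{k+1},\lambda^{k+1}$ by \eqref{up-z}--\eqref{up-corr};
\ENDFOR
\STATE \textbf{Output:} $\tilde z^t=\sum_{k=1}^{t+1}\alpha^kz^k$ and $\tilde x^t=\sum_{k=1}^{t+1}\alpha^k\bar x^k$.
\end{algorithmic}
\end{algorithm}

\begin{enumerate}
\item \textbf{Update for $z$:}
\begin{equation}\label{up-z}
z^{k+1}=\argmin_{z\in\br^p}\ r_2(z)+\ip{\lambda^k}{z}+\frac\gamma2\|Fx^k-z\|^2 .
\end{equation}
\item \textbf{Updates for $x$ and $\lambda$:} With the proximal step
\[
P_k(G)=\argmin_{y\in\XCal}\ r_1(y)+\ip{G}{y}+\frac{1}{2c^{k+1}}\|y-x^k\|^2,
\]
set
\begin{align}
\bar x^{k+1}&=P_k\big(\nabla l(x^k,\xi_1^{k+1})-F^\top\lambda^k\big),
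&\bar\lambda^{k+1}&=\lambda^k-\gamma(Fx^k-z^{k+1}),\label{up-pred}\\
x^{k+1}&=P_k\big(\nabla l(\bar x^{k+1},\xi_2^{k+1})-F^\top\bar\lambda^{k+1}\big),
&\lambda^{k+1}&=\lambda^k-\gamma(F\bar x^{k+1}-z^{k+1}).\label{up-corr}
\end{align}
\end{enumerate}
The constraint $y\in\XCal$ is not displayed in the proximal mapping of \cite{LQZFZ}, but the analysis there takes the primal iterates to lie in $\XCal$. We have made it explicit. It changes nothing when the unconstrained step lands in $\XCal$.

\section{Main Result}
Let $n=t+1$ be the number of iterations. The step-sizes have the form
\[
c^k=\frac1{s_k+\tilde L},\qquad k\ge1,
\]
and the three settings of \cite{LQZFZ} are the following.
\begin{enumerate}
\item Convex loss, uniform weights: $\mu=0$, $s_k=\sqrt k$ and $\alpha^k=\frac1n$.
\item Strongly convex loss, uniform weights: $\mu>0$, $s_k=\frac{\mu k}{2}$ and $\alpha^k=\frac1n$.
\item Strongly convex loss, non-uniform weights: $\mu>0$, $s_k=\frac{\mu(k+1)}4$ and $\alpha^k=\frac{2(k+2)}{n(n+5)}$.
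\end{enumerate}
We allow any constant $\tilde L\ge0$. This includes the choice made in \cite{LQZFZ}, namely
\[
\tilde L=\mu+\max\Big\{8\gamma\|F\|^2,\ \sqrt{8L^2+\gamma\|F\|^2}\Big\}.
\]
Assumptions~\ref{as-oracle} and~\ref{as-convex} are in force throughout. All constants, including those in $O(\cdot)$, are deterministic and depend only on the problem data, $\gamma$, $\tilde L$ and $\lambda^0$.

\begin{theorem}\label{thm-1}
In setting 1, $\big|\ex[\Phi(\tilde z^t,\tilde x^t)]-\Phi^*\big|=O(1/\sqrt t)$, and $\|F\tilde x^t-\tilde z^t\|=O(1/t)$ on every sample path.
\end{theorem}

Strong convexity improves the rate for the objective.

\begin{theorem}\label{thm-2}
In setting 2, $\big|\ex[\Phi(\tilde z^t,\tilde x^t)]-\Phi^*\big|=O(\log(t)/t)$, and $\|F\tilde x^t-\tilde z^t\|=O(1/t)$ on every sample path.
\end{theorem}

Non-uniform weights remove the logarithm, with no hypothesis on the dual iterates.

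\begin{theorem}\label{thm-3}
In setting 3, $\big|\ex[\Phi(\tilde z^t,\tilde x^t)]-\Phi^*\big|=O(1/t)$, and $\|F\tilde x^t-\tilde z^t\|=O(1/t)$ on every sample path.
\end{theorem}

Since $\|F\ex[\tilde x^t]-\ex[\tilde z^t]\|\le\ex\|F\tilde x^t-\tilde z^t\|$, these statements contain the three theorems of \cite[Section~3]{LQZFZ}. Like those theorems, they concern the order in $t$. The hidden constants differ: our leading constants involve $S$, the Lipschitz constant of $r_1$ and the dual bound of Lemma~\ref{lem-dual}, where the proofs in \cite{LQZFZ} have the variance $\sigma^2$.

\section{Proof}
When a single iteration is under discussion, we abbreviate
\[
(x,\lambda)=(x^{k-1},\lambda^{k-1}),\qquad
(z,\bar x,\bar\lambda,x^+,\lambda^+,c,\xi_1,\xi_2)=(z^k,\bar x^k,\bar\lambda^k,x^k,\lambda^k,c^k,\xi_1^k,\xi_2^k).
\]
We begin with the key lemma. All it uses about $x$ and $\bar x$ is that they belong to $\XCal$.

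\begin{lemma}\label{lem-dual}
For all $u,\nu\in\br^p$,
\begin{equation}\label{dual}
\frac{\|\lambda^+-\nu\|^2-\|\lambda-\nu\|^2}{2\gamma}
\le r_2(u)-r_2(z)-\ip{\nu}{z-F\bar x}+\ip{\bar\lambda}{u-F\bar x}+\frac\gamma2\|F(x-\bar x)\|^2 .
\end{equation}
Moreover, there is a constant $D_\lambda$ that bounds all $\|\lambda^k\|$ and $\|\bar\lambda^k\|$ on every sample path.
\end{lemma}

\begin{proof}
The updates give $\lambda^+-\lambda=\gamma(z-F\bar x)$ and $\lambda^+-\bar\lambda=\gamma F(x-\bar x)$. Hence
\begin{align*}
\|\lambda^+-\nu\|^2-\|\lambda-\nu\|^2
&=2\ip{\bar\lambda-\nu}{\lambda^+-\lambda}+\|\lambda^+-\bar\lambda\|^2-\|\lambda-\bar\lambda\|^2\\
&\le2\gamma\ip{\bar\lambda-\nu}{z-F\bar x}+\gamma^2\|F(x-\bar x)\|^2 .
\end{align*}
Optimality in \eqref{up-z} says that $-\bar\lambda\in\partial r_2(z)$, that is, $\ip{\bar\lambda}{z}\le\ip{\bar\lambda}{u}+r_2(u)-r_2(z)$. This proves \eqref{dual}.

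Now fix $\nu\in-\partial r_2(0)$, so that $r_2(z)+\ip{\nu}{z}\ge r_2(0)$. Take $u=F\bar x-w$, where $w$ is a unit vector with $\ip{\bar\lambda}{w}=\|\bar\lambda\|$. The right side of \eqref{dual} is then at most $C_0-\|\bar\lambda\|$, where
\[
C_0=\max_{y\in\XCal,\ \|w\|\le1}\big\{r_2(Fy-w)-r_2(0)+\ip{\nu}{Fy}\big\}+\frac\gamma2\|F\|^2D_x^2<\infty .
\]
So in each iteration, either $\|\lambda^+-\nu\|\le\|\lambda-\nu\|$ or $\|\bar\lambda\|\le C_0$. Since $\|\lambda^+-\bar\lambda\|\le\gamma\|F\|D_x$, induction gives
\[
\|\lambda^k-\nu\|\le\max\big\{\|\lambda^0-\nu\|,\ C_0+\gamma\|F\|D_x+\|\nu\|\big\}
\]
for all $k$, and $\bar\lambda^k$ is bounded as well.
\end{proof}

The next lemma is the usual recursion of the stochastic subgradient method. Put
\[
a_k=\frac12\ex\|x^k-x^*\|^2,\qquad b_k=\tilde La_k+\frac1{2\gamma}\ex\|\lambda^k\|^2 .
\]
Then $0\le a_k\le D_x^2/2$, and $(b_k)$ is bounded by Lemma~\ref{lem-dual}.

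\begin{lemma}\label{lem-step}
There is a constant $C$ such that, for all $k\ge1$,
\begin{equation}\label{step}
\ex[\Phi(z^k,\bar x^k)]-\Phi^*\le(s_k-\mu)a_{k-1}-s_ka_k+b_{k-1}-b_k+\frac{C}{s_k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G_1=\nabla l(x,\xi_1)-F^\top\lambda$ and $G_2=\nabla l(\bar x,\xi_2)-F^\top\bar\lambda$, and let $K$ be a Lipschitz constant of $r_1$ on $\XCal$. Both functions $h_i=r_1+\ip{G_i}{\cdot}$ are Lipschitz on $\XCal$ with constant $M=K+\|G_1\|+\|G_2\|$. By Assumption~\ref{as-oracle} and Lemma~\ref{lem-dual}, $\ex[M^2]$ is bounded uniformly in $k$.

The optimality conditions for $y_1=\bar x$ and $y_2=x^+$ read
\[
h_i(y_i)-h_i(v)\le\frac1c\ip{x-y_i}{y_i-v}\qquad\text{for all }v\in\XCal .
\]
Taking $v=x$ gives $\|y_i-x\|\le cM$ for $i=1,2$, and therefore $h_2(\bar x)\le h_2(x^+)+2cM^2$. Taking $i=2$ and $v=x^*$ now gives
\[
h_2(\bar x)-h_2(x^*)\le\frac{\|x-x^*\|^2-\|x^+-x^*\|^2}{2c}+2cM^2 .
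\]
Add \eqref{dual} with $\nu=0$ and $u=z^*=Fx^*$. The terms $\ip{\bar\lambda}{F(x^*-\bar x)}$ cancel, and $\|x-\bar x\|^2\le cMD_x$, so
\begin{multline}\label{path}
\ip{\nabla l(\bar x,\xi_2)}{\bar x-x^*}+r_1(\bar x)-r_1(x^*)+r_2(z)-r_2(z^*)\\
\le\frac{\|x-x^*\|^2-\|x^+-x^*\|^2}{2c}+\frac{\|\lambda\|^2-\|\lambda^+\|^2}{2\gamma}+c\Big(2M^2+\frac\gamma2\|F\|^2D_xM\Big).
\end{multline}
Because $\xi_2$ is independent of $\bar x$, Assumptions~\ref{as-oracle} and~\ref{as-convex} yield
\begin{align*}
\ex\ip{\nabla l(\bar x,\xi_2)}{\bar x-x^*}
&\ge\ex[l(\bar x)]-l(x^*)+\frac\mu2\ex\|\bar x-x^*\|^2\\
&\ge\ex[l(\bar x)]-l(x^*)+\mu a_{k-1}-c\mu D_x\ex[M],
\end{align*}
where the last step uses $\|\bar x-x^*\|^2\ge\|x-x^*\|^2-2D_x\|\bar x-x\|$. Take expectations in \eqref{path}. Since $1/c=s_k+\tilde L$ and $c\le1/s_k$, we obtain \eqref{step}.
\end{proof}

It remains to average. If $0=\omega_0\le\omega_1\le\dots\le\omega_n$, and $q_0,\dots,q_n$ are scalars or vectors, then summation by parts gives
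\begin{equation}\label{abel}
\Big\|\sum_{k=1}^n\omega_k(q_{k-1}-q_k)\Big\|
=\Big\|\sum_{k=1}^n(\omega_k-\omega_{k-1})(q_{k-1}-q_n)\Big\|\le2\omega_n\max_k\|q_k\| .
\end{equation}
In each setting the weights $\alpha^k$ are nondecreasing, sum to one, and are at most $2/n$. Thus
\begin{equation}\label{feas}
\|F\tilde x^t-\tilde z^t\|=\frac1\gamma\Big\|\sum_{k=1}^n\alpha^k(\lambda^{k-1}-\lambda^k)\Big\|\le\frac{4D_\lambda}{\gamma n},
\end{equation}
which is the feasibility claim of all three theorems. In particular, $\tilde z^t$ and $F\tilde x^t$ lie in a fixed ball, on which $r_2$ is Lipschitz. The pair $(F\tilde x^t,\tilde x^t)$ is feasible for \eqref{prob-1}, so \eqref{feas} gives
\[
\Phi(\tilde z^t,\tilde x^t)\ge\Phi(F\tilde x^t,\tilde x^t)-O(1/n)\ge\Phi^*-O(1/n).
\]
Only the upper bound on the objective is left. Sum \eqref{step} with weights $\alpha^k$, use the convexity of $\Phi$, and apply \eqref{abel} to $(b_k)$. The result is
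\begin{equation}\label{upper}
\ex[\Phi(\tilde z^t,\tilde x^t)]-\Phi^*\le A_n+C\sum_{k=1}^n\frac{\alpha^k}{s_k}+O(1/n),
\qquad A_n=\sum_{k=1}^n\alpha^k\big[(s_k-\mu)a_{k-1}-s_ka_k\big].
\end{equation}
We evaluate this bound in each setting.

\subsection{Proof of Theorem \ref{thm-1}}
Here $\mu=0$, and \eqref{abel} with $\omega_k=\sqrt k/n$ gives $A_n\le D_x^2/\sqrt n$. Also $\sum_k\alpha^k/s_k\le2/\sqrt n$. The bound \eqref{upper} is therefore $O(1/\sqrt n)$. \qed

\subsection{Proof of Theorem \ref{thm-2}}
Since $s_k-\mu\le\mu(k-1)/2$, we have
\[
A_n\le\frac{\mu}{2n}\sum_{k=1}^n\big[(k-1)a_{k-1}-ka_k\big]\le0,
\qquad\sum_{k=1}^n\frac{\alpha^k}{s_k}\le\frac{2(1+\log n)}{\mu n}.
\]
Hence \eqref{upper} gives the upper bound $O(\log(n)/n)$. \qed

\subsection{Proof of Theorem \ref{thm-3}}
Since $s_k-\mu=\mu(k-3)/4$ and $(k+2)(k-3)\le k(k+1)$, we have
\[
A_n\le\frac{\mu}{2n(n+5)}\sum_{k=1}^n\big[k(k+1)a_{k-1}-(k+1)(k+2)a_k\big]\le\frac{\mu a_0}{n(n+5)},
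\qquad\sum_{k=1}^n\frac{\alpha^k}{s_k}\le\frac{12}{\mu(n+5)}.
\]
Hence \eqref{upper} gives the upper bound $O(1/n)$. \qed

\section{Conclusions}
The three convergence rates of \textsf{SPDPEG} follow from a deterministic bound on its dual iterates and the standard stochastic subgradient recursion. The dual bound rests on two features of problem~\eqref{prob} as posed in \cite{LQZFZ}: the set $\XCal$ is compact, and $r_2$ is finite everywhere. As a result, the rates hold for nonsmooth losses, the step-sizes need no knowledge of $L$ or $\|F\|$, and the averaged iterates are feasible up to $O(1/t)$ on every sample path. The argument does not address unbounded domains or extended-valued regularizers, which lie outside that formulation.

\end{document}
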